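# When is Ensemble Diversity Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the diversity of an ensemble can be raised at no cost in bias or variance. In the decomposition of Wood et al. (2023), bias and variance depend only on how each member is trained, whereas diversity also depends on how the members are coupled. Three familiar principles concern this coupling: sharing randomness between members hurts, mixing model families helps, and decorrelating the members improves on independent training. For a Bregman loss with its centroid combiner, we prove that each principle holds for all learners *if and only if the loss comes from an infinitely divisible exponential family*. This is the second-order case of a classification covering dependence of every order, every continuous loss, and every combiner that averages in some coordinate system. The squared, Poisson and Itakura–Saito losses pass the test. Cross-entropy with averaged logits fails at every order: one ensemble is guaranteed to be as diverse as another, for every number of classes, only if the second can be obtained by resampling its members. Averaging probabilities instead restores all three principles.

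## 1. Introduction

Most ensemble methods are recipes for making models differ. The members receive their own random seeds, their own data, or their own architectures, in the hope that their errors will cancel. Wood et al. (2023) gave this hope an exact form. For any Bregman loss, with a matching combiner,

$$\textbf{expected loss}=\textbf{noise}+\textbf{average bias}+\textbf{average variance}-\textbf{diversity}.\tag{1}$$

They warn against maximising the last term, since whatever raises it may also raise the others. The price can be steep. In a recent language-model experiment, a diversity reward increased the members' loss by 93–106% of the diversity it produced (Ravanbakhsh et al., 2026).

**Motivation:** Equation (1) leaves a way around the trade-off. Bias and variance are fixed by the distribution of each member on its own, and only diversity involves the joint distribution. If we keep the individual distributions and change the dependence between members, any diversity gained comes off the loss in full. We call such diversity *free* if the change helps some learning algorithms and harms none.

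For squared loss, a covariance calculation shows that free diversity exists, and much of our intuition about ensembles comes from that case. Since (1) has the same shape for every Bregman loss, one might expect the intuition to carry over.

**Summary of our Results:** Whether it carries over is decided by the likelihood behind the loss. For Bregman losses with the centroid combiner, at every ensemble size, Theorem 9 gives

$$\textbf{sharing hurts}\iff\textbf{mixing helps}\iff\textbf{decorrelation is free}\iff\textbf{infinite divisibility}.$$

This rests on a more general theory. Theorem 5 gives an exact criterion for free diversity under any loss and any symmetric combiner. Theorem 6 solves that criterion for all averaging combiners and all orders of dependence, assuming only that the loss is continuous.

The consequences are strongest for classification. With averaged logits, no way of coupling distinct seeds is uniformly better than any other (Theorem 7). An ensemble drawn from $m$ model families can be worse, by a factor of order $\sqrt m$, than an ensemble drawn from any one of them (Example 10). Theorem 11 identifies all the comparisons that hold for every number of classes. Averaged probabilities, in contrast, obey all three principles (Corollary 12).

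## Notation

| Symbol | Description |
|---|---|
| $m\ge2$ | Number of ensemble members |
| $q_i\in\mathcal Q$, $\ \bar q$ | Prediction of member $i$, and of the ensemble |
| $\ell(y,q)$ | Real-valued loss for label $y$ |
| $\pi$, $\ \pi_{\rm ind}$ | Joint law of the members' seeds, and the independent law |
| $\mu$ | Finitely supported probability measure on predictions |
| $\nu$ | Finitely supported signed measure of total mass zero |
| $\eta\in\Theta\subseteq\mathbb R^d$ | Coordinates in which predictions are averaged |
| $\partial_v$ | Derivative in direction $v$, in the sense of distributions |

## 2. Problem Statement: What is Free Diversity?

We represent the randomness of training, such as initial weights and resampled data, by a seed $u$ that is uniform on $[0,1]$. A *learner* maps the seed measurably to a prediction $q(x;u)$ at each input $x$. A *problem* is a learner together with a test distribution for $(X,Y)$. The combiner is any symmetric function of the members' predictions.

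We take test distributions to be finitely supported, and learners to take finitely many values at each input. This only strengthens our negative results. The positive results for averaging combiners extend, by uniform approximation, to learners with predictions in a compact set.

**Definition 1 (Coupling scheme).** A *scheme* of size $m$ is an exchangeable law $\pi$ for seeds $(U_1,\dots,U_m)$, each uniform on $[0,1]$. It is *tie-free* if the seeds are almost surely distinct. With $q_i=q(X;U_i)$, its diversity is

$$\operatorname{Div}(\pi)=\mathbb E\Big[\frac1m\sum_{i=1}^m\ell(Y,q_i)-\ell(Y,\bar q)\Big].$$

This is the diversity-effect of Wood et al., which equals their diversity whenever (1) holds. Exchangeability costs nothing, since we can shuffle the members. An important example is the *stratified* scheme, which cuts $[0,1]$ into $m$ equal intervals and draws one seed independently from each.

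**Definition 2 (Dominance).** A scheme $\pi$ *dominates* $\pi'$ if $\operatorname{Div}(\pi)\ge\operatorname{Div}(\pi')$ on every problem. It does so *strictly* if, in addition, the inequality is strict on some problem.

The average member loss does not depend on the scheme, so more diversity here means exactly less ensemble risk.

**What are we looking for?** We want to know for which losses one scheme can strictly dominate another. We also want to know when each of the following principles holds for all learners and test distributions.

- **(P1) Sharing hurts.** Let a finite-valued random variable $S$, such as the training set, select the learner. Members trained independently from one shared draw of $S$ have no more diversity than members that each receive their own draw.
- **(P2) Mixing helps.** Given $m$ learners, form an ensemble from one independent member of each. Its risk is at most that of the worst *homogeneous* ensemble, made of $m$ independent members of a single learner.
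- **(P3) Decorrelation is free.** Some scheme whose seeds are not pairwise independent dominates $\pi_{\rm ind}$.

The last two are deliberately weak. (P2) compares only with the worst family, and (P3) allows any scheme at all.

**Known results for squared loss:** All three principles follow from the covariance decomposition of Ueda and Nakano (1996). In particular, (P3) is the classical fact that stratification reduces variance.

**Known results for other losses:** Under a convex loss, adding an exchangeable member never hurts (Mattei and Garreau, 2023). At a fixed size, known guarantees restrict the quantities being averaged. Stratification helps under all convex losses for Bernoulli variables (Hoeffding, 1956) and for monotone functions of the seed, but it can increase the absolute error in general (Goldstein et al., 2011). Negative dependence helps when scalar outputs are comparable in the supermodular order (Mattei and Frellsen, 2022).

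**Our approach to the problem:** A trained model is not a monotone function of its seed. We therefore leave the learner unrestricted, and ask what the *loss* must satisfy.

## 3. A Very Short Introduction to Dual Coordinates and Infinite Divisibility

Many combiners take an arithmetic mean after a change of coordinates.

**Definition 3 (Averaging rule).** A loss and a combiner form an *averaging rule* if predictions can be identified with points $\eta$ of an open convex set $\Theta\subseteq\mathbb R^d$, so that the combiner is $\bar\eta=\frac1m\sum_i\eta_i$ and the loss for each label is a continuous function $\psi_y(\eta)$. We translate coordinates so that $0\in\Theta$.

**Bregman losses give averaging rules.** Let $\ell(y,q)=\phi(y)-\phi(q)-\langle\nabla\phi(q),y-q\rangle$, with $\phi$ strictly convex and differentiable on an open convex set of predictions. The centroid combiner averages the dual coordinates $\eta=\nabla\phi(q)$, which we assume fill an open convex set. In these coordinates,

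$$\psi_y(\eta)=\psi(\eta)-\langle y,\eta\rangle+\phi(y),\qquad \operatorname{Div}(\pi)=\mathbb E\Big[\frac1m\sum_i\psi(\eta_i)-\psi(\bar\eta)\Big],\tag{2}$$

where $\psi$, the convex conjugate of $\phi$, is strictly convex on $\Theta$. For cross-entropy, $\eta$ is the vector of logits.

**Some likelihoods can be divided indefinitely.** A random vector is *infinitely divisible* if, for every $n$, it has the law of a sum of $n$ i.i.d. vectors. Gaussian, Poisson and gamma variables have this property. A non-constant Bernoulli variable does not.

**Definition 4 (Infinitely divisible loss).** A Bregman loss is *infinitely divisible* if $\psi(\eta)-\psi(0)=\ln\mathbb E\,e^{\langle\eta,Z\rangle}$ on $\Theta$, for an infinitely divisible random vector $Z$.

The loss is then the KL-divergence within the exponential family generated by $Z$ (Banerjee et al., 2005). By the Lévy–Khintchine formula (Sato, 1999, Theorems 8.1 and 25.17), Definition 4 holds exactly when

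$$\psi(\eta)=T(\eta)+P(\eta)+\int\big(e^{\langle\eta,s\rangle}-1-\langle\eta,s\rangle\big)\,\Lambda(ds)\qquad(\eta\in\Theta).\tag{3}$$

Here $T$ is affine, $P$ is a non-negative quadratic form, and $\Lambda$ is a positive measure on $\mathbb R^d\setminus\{0\}$ with $\int|s|^2\Lambda(ds)<\infty$.

By a *Laplace transform* we mean a function $\int e^{\langle\eta,s\rangle}\rho(ds)$, finite on $\Theta$, with $\rho$ a positive measure on $\mathbb R^d$, possibly zero. We use the standard fact that the values of such an integral on an open set determine $\rho$, even among signed measures.

## 4. A Classification of Free Diversity

We first reduce dominance to a sign condition, and then find the losses that satisfy it. Proofs are in Appendix A.

### 4.1 A Criterion for any Loss and any Combiner

Write $W_y(q_1,\dots,q_m)=\ell(y,\bar q)$, and extend $W_y$ multilinearly to finitely supported measures. Thus $W_y(\mu_1,\dots,\mu_m)$ is the expected loss of an ensemble of independent members with laws $\mu_i$. The *interaction of order $r$* is

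$$I_r(y,\mu,\nu)=W_y(\underbrace{\nu,\dots,\nu}_{r},\underbrace{\mu,\dots,\mu}_{m-r}).$$

Two schemes *first differ at order $r$* if they give the same joint law to $r-1$ seeds, but not to $r$ seeds.

**Theorem 5 (Criterion for free diversity).** *For any loss, any symmetric combiner, and $2\le r\le m$, the following are equivalent.*

*(a) There are two tie-free schemes that first differ at order $r$, one of which strictly dominates the other.*

*(b) Some tie-free scheme first differs from $\pi_{\rm ind}$ at order $r$ and strictly dominates it.*

*(c) As a function of $(y,\mu,\nu)$, $I_r$ is not identically zero and does not take both signs.*

In this case we say that diversity is **free at order $r$**. Ties are excluded because repeated seeds merely duplicate members. Theorems 9 and 11 will allow them.

**The 0/1 loss has no free diversity, whatever the combiner.** With $k$ classes, $\sum_yW_y=k-1$ is constant. Hence $\sum_yI_r(y,\mu,\nu)=0$, and (c) fails.

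### 4.2 Which Losses Pass the Test?

For averaging rules, the criterion can be solved completely.

**Theorem 6 (Classification of free diversity).** *Consider an averaging rule, and let $2\le r\le m$. Diversity is free at order $r$ if and only if $r$ is even and, for some sign $\varepsilon\in\{-1,1\}$, the functions $\varepsilon\,\partial_v^r\psi_y$ are Laplace transforms for all $y$ and $v$, and are not all zero.*

*For even $r$, these functions are Laplace transforms exactly when every $\psi_y$ has the form*

$$\varepsilon\,\psi_y(\eta)=T(\eta)+P(\eta)+\int\Big(e^{\langle\eta,s\rangle}-\sum_{j<r}\frac{\langle\eta,s\rangle^j}{j!}\Big)\Lambda(ds).\tag{4}$$

*Here $T$ is a polynomial of degree below $r$, $P$ is a non-negative form of degree $r$, and $\Lambda$ is a positive measure on $\mathbb R^d\setminus\{0\}$ with $\int|s|^r\Lambda(ds)<\infty$. All three may depend on $y$.*

**A single guaranteed gain forces the loss to be analytic.** Only continuity was assumed, and the two schemes were arbitrary apart from being tie-free. At order two, (4) is the Lévy–Khintchine form (3).

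**Higher orders do occur.** The quartic loss $(y-q)^4$, with the arithmetic mean and $m\ge4$, has free diversity at order four. It has none at order two, since its second derivative vanishes at $q=y$, while a non-zero Laplace transform is positive.

### 4.3 What if Diversity is not Free?

For a large class of losses, nothing at all can be said in advance about how schemes compare.

**Theorem 7 (Every ranking occurs).** *Consider an averaging rule with $\Theta=\mathbb R^d$, for which some $\psi_y$ is convex, Lipschitz and not affine. Let $\pi_0,\dots,\pi_N$ be affinely independent tie-free schemes of size $m$. For any real numbers $a_1,\dots,a_N$, there is a problem on which*

$$\operatorname{Div}(\pi_j)-\operatorname{Div}(\pi_0)=a_j\qquad(j=1,\dots,N).$$

Any two distinct schemes are affinely independent, so each beats the other by any margin on some problem, at equal bias and variance.

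The theorem covers the absolute, Huber and pinball losses with the arithmetic mean. Since $\nabla\psi(\eta)=q$, it also covers every Bregman loss on class probabilities whose dual coordinates range over all of $\mathbb R^d$. This includes cross-entropy with any fixed number of classes.

### 4.4 Summary

A guaranteed gain in diversity requires an interaction of constant sign. For averaging rules, this happens exactly for the losses in (4), at even orders.

## 5. Understanding Free Diversity with Bregman Divergences

We now return to the three principles. Proofs are in Appendix B.

### 5.1 The Three Principles

**Proposition 8 (Mixed, pooled and homogeneous ensembles).** *Consider an averaging rule in which every $\psi_y$ has the form (3). Then $\mu\mapsto W_y(\mu,\dots,\mu)$ is convex and, with $\bar\mu=\frac1m\sum_i\mu_i$,*

$$\underbrace{W_y(\mu_1,\dots,\mu_m)}_{\text{one from each family}}\ \le\ \underbrace{W_y(\bar\mu,\dots,\bar\mu)}_{\text{families drawn at random}}\ \le\ \underbrace{\frac1m\sum_iW_y(\mu_i,\dots,\mu_i)}_{\text{one family for all}}.\tag{5}$$

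For squared loss, the two gaps in (5) are $\Delta/m$ and $(1-1/m)\Delta$, where $\Delta$ is the *disparity* of Wood et al. Our main result for Bregman losses shows that (3) is also necessary, even for the weak principles of Section 2.

**Theorem 9 (The three principles).** *Fix $m\ge2$ and a Bregman loss with its centroid combiner. Each of (P1), (P2) and (P3) holds if and only if the loss is infinitely divisible. In that case the stratified scheme strictly dominates $\pi_{\rm ind}$, and (P2) holds with the average homogeneous risk in place of the worst.*

**The principles stand or fall together.** If one of them holds at one ensemble size, all of them hold at every size. If any pairwise-dependent scheme dominates independence, then plain stratification does too.

### 5.2 Cross-Entropy: Averaging Logits

By Theorems 7 and 9, cross-entropy with its centroid combiner violates all three principles. The violation can be large. The next construction adapts Example 4.2 of Goldstein et al. (2011).

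**Example 10 (Different weak spots).** Take two classes and $m$ equally likely inputs. Learner $j$ outputs the logit $\pm B$, with a fair random sign, at input $j$, and the logit $0$ elsewhere. For a symmetric random logit $\bar\eta$, the expected cross-entropy lies between $\frac12\mathbb E|\bar\eta|$ and $\frac12\mathbb E|\bar\eta|+\ln2$, whatever the label. Up to this additive $\ln2$, the risks are as follows.

| Ensemble | Risk |
|---|---|
| A single member | $B/(2m)$ |
| One member from each learner | $B/(2m)$ |
| $m$ members, each from an independently chosen learner | at least $B/(2em)$ |
| $m$ members from any one learner | at most $B/(2m\sqrt m)$ |

In the third row, exactly one member has a non-zero logit with probability $(1-1/m)^{m-1}\ge1/e$. The fourth row follows from Cauchy–Schwarz. As $B\to\infty$, (P2) thus fails by a factor of at least $\sqrt m$ in risk. If the training set selects the learner, giving each member fresh data multiplies the risk by at least $\sqrt m/e$.

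**The failure does not need extreme logits.** For $\eta<0$, we have $\psi(\eta)=\ln(1+e^\eta)=\sum_{j\ge1}(-1)^{j-1}e^{j\eta}/j$. The signs alternate, so for $r\ge2$ neither $\psi^{(r)}$ nor $-\psi^{(r)}$ is a Laplace transform on any interval of negative logits. Positive logits are symmetric. By Theorem 6, no order is free even when all logits are confined to an arbitrarily short interval.

We can also compare ensembles of different sizes. Let $L=\frac1m\sum_i\delta_{U_i}$ denote the empirical measure of the seeds.

**Theorem 11 (All comparisons for averaged logits).** *Let $\pi$ and $\pi'$ be schemes of any sizes, with ties allowed, and with empirical measures $L$ and $L'$. Then $\pi$ dominates $\pi'$ under cross-entropy with averaged logits, for every number of classes, if and only if the two schemes can be coupled so that $\mathbb E[L'\mid L]=L$.*

The condition forces every seed of $\pi'$ to be a seed of $\pi$. The only ensembles we are certain to match are therefore those obtained by discarding or duplicating our own members. A stratified ensemble, however large, does not even dominate *two* independent members, because their seeds sometimes fall in the same stratum.

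### 5.3 Cross-Entropy: Averaging Probabilities

The arithmetic mean of class probabilities is another averaging rule for the same loss, and it lies on the other side of the classification.

**Corollary 12 (Averaged probabilities).** *For cross-entropy with the arithmetic mean of strictly positive class probabilities, (P1), (P2), (P3) and (5) all hold. The stratified scheme strictly dominates $\pi_{\rm ind}$.*

Wood et al. showed that averaging logits gives a diversity term that does not involve the label, while averaging probabilities does not. We now see a benefit on the other side: of these two combiners, only the second obeys the three principles. Neither fact says which has the lower risk on a given problem.

### 5.4 Relation to Pairwise Diversity Measures

Wood et al. conjectured that Bregman diversity cannot be reduced to pairwise operations, as in the measures of Kuncheva and Whitaker (2003). A natural form of this conjecture is a by-product of our proofs.

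**Corollary 13 (Pairwise diversity).** *Let $2\le r<m$. For a Bregman loss with its centroid combiner, diversity is determined by the joint laws of $r$ members if and only if $\psi$ is a polynomial of degree at most $r$. In particular, pairs suffice only for squared Mahalanobis loss.*

### 5.5 Summary

| Loss | Combiner | $\psi_y$, up to affine terms and shifts | Free diversity |
|---|---|---|---|
| Squared | Arithmetic mean | $\eta^2/4$ | Yes; (P1)–(P3) hold |
| Poisson | Geometric mean | $e^\eta$ | Yes; (P1)–(P3) hold |
| Itakura–Saito | Harmonic mean | $-\ln(-\eta)$ | Yes; (P1)–(P3) hold |
| Cross-entropy | Mean of probabilities | $-\sum_cy_c\ln\eta_c$ | Yes; (P1)–(P3) hold |
| Cross-entropy | Mean of logits | $\ln(1+\sum_ce^{\eta_c})$ | At no order |
| Absolute | Arithmetic mean | $\lvert\eta-y\rvert$ | At no order |
| 0/1 | Any | Not applicable | At no order |

## 6. Discussion of Related Work

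### 6.1 Which Losses Behave like Squared Loss?

Heskes (2025) proved that an additive bias-variance decomposition singles out the Bregman divergences, up to a change of variables. That result tells us where diversity can be measured as in (1). Theorem 9 identifies the smaller class in which the usual ways of creating it are sound.

### 6.2 Positive Definiteness and Stratification

The closest precedent for our use of infinite divisibility is Acharyya et al. (2013). They relate the metric properties of two-point Jensen gaps to conditionally positive definite kernels, and these to infinitely divisible laws. For $m=2$, the parts of Theorem 9 about (P1) and (P2) restate that kernel condition. Positive definite kernels were also used to order bivariate dependence by Rinott and Pollak (1980). Our main addition is the converse for arbitrary schemes, sizes and orders, together with its consequences for classification.

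The product inequality behind Proposition 8 is familiar in stratified sampling (see Goldstein et al., 2011, Section 3). Together, Proposition 8 and Lemmas 14 and 16 place their absolute-error counterexample in a general picture: stratification never increases the expectation of a continuous function $\psi$ of the sample mean exactly when $\psi$ has the form (3).

### 6.3 Future Work

**Restricted learners.** Dominance is a guarantee over all learners. Our negative results do not stop a scheme from helping a particular one, and it would be useful to find realistic conditions on learners that restore (5) for logits.

**Diversity at a price.** Negative Correlation Learning (Liu and Yao, 1999) changes the individual distributions, so it lies outside this theory.

**Other combiners.** Theorem 6 tests any given averaging rule. We have not listed all the combiners for which cross-entropy passes.

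## 7. Conclusion

We asked when the dependence between ensemble members can be changed so that diversity is gained without risk of loss. For averaging rules, this is possible exactly for the losses in Theorem 6. Among Bregman losses, the principles of sharing, mixing and decorrelation are each equivalent to infinite divisibility. For cross-entropy the outcome depends on the combiner: all three principles fail for averaged logits, and all three hold for averaged probabilities.

## Appendix A. Proofs for Section 4

Risks are averages over test points, so dominance can be checked at a single point $(x,y)$. There a learner is a finitely valued map $f:[0,1]\to\mathcal Q$. We omit $y$ when it is fixed.

Call $(\mu,\nu)$ *admissible* if $\mu+\nu$ and $\mu-\nu$ are probability measures. If $I_r$ is non-negative, non-positive or zero on admissible pairs, then it is so on all pairs. Indeed, we can perturb $\mu$ slightly to charge every atom of $\nu$, and then multiply $\nu$ by a small positive number.

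### A.1 Proof of the Criterion

The following lemma replaces a randomised learner by ordinary ones, in the spirit of the purification argument of Dvoretzky et al. (1951).

**Lemma 14.** *Let $\tau\ne0$ be a linear combination of tie-free schemes, with total mass zero. Let $r\ge2$ be the least order at which its marginal is non-zero. There is a sign $\varepsilon$, depending only on $\tau$, with the following property. If $W$ is symmetric and*

$$\int W(f(u_1),\dots,f(u_m))\,d\tau\ge0\quad\text{for every finitely valued }f,$$

*then $\varepsilon I_r\ge0$.*

*Proof.* The marginal of order $r$ is symmetric, and is non-zero on some product of Borel sets. By polarisation, there is a finitely valued $h:[0,1]\to[-1,1]$ for which the numbers $c_j=\int h(u_1)\cdots h(u_j)\,d\tau$ satisfy $c_r\neq0$. Also $c_j=0$ for $j<r$. Let $\varepsilon$ be the sign of $c_r$.

Fix an admissible pair and $0<t\le1$, and put $\mu_u=\mu+t\,h(u)\nu$. Cut $[0,1]$ into cells by intersecting the level sets of $h$ with the dyadic intervals of length $2^{-n}$. Define a random learner $f_n$ that is constant on cells, drawing its value on each cell independently from the corresponding $\mu_u$.

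If $u_1,\dots,u_m$ lie in different cells, the mean of $W(f_n(u_1),\dots,f_n(u_m))$ is $W(\mu_{u_1},\dots,\mu_{u_m})$. The remaining tuples have $|\tau|$-measure tending to zero, because there are no ties. Moreover, $W$ is bounded on the finite set of values involved. Averaging the hypothesis over $f_n$ and letting $n\to\infty$ gives

$$0\le\int W(\mu_{u_1},\dots,\mu_{u_m})\,d\tau=\sum_{j=r}^m\binom mj c_j\,t^j I_j(\mu,\nu).$$

Divide by $t^r$ and let $t\to0$. ∎

**Proof of Theorem 5.** Clearly (b) implies (a).

*(a) implies (c).* Suppose $\pi$ strictly dominates $\pi'$. Lemma 14, with $\tau=\pi'-\pi$, gives $\varepsilon I_r\ge0$ with one sign for all labels.

Suppose $I_r$ vanished identically. Polarising in $\mu$ and in $\nu$ would show that $W_y$ vanishes whenever at least $r$ of its arguments have mass zero. Fix $a\in\mathcal Q$ and expand each $\delta_{q_i}$ as $\delta_a+(\delta_{q_i}-\delta_a)$. This writes $W_y$ as a sum of functions of fewer than $r$ members. The two schemes would then agree on every problem, contradicting strictness.

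*(c) implies (b).* Let $h=1$ on $[0,\frac12)$ and $h=-1$ elsewhere. Let $\pi$ have the Farlie–Gumbel–Morgenstern density

$$1-\varepsilon\binom mr^{-1}\sum_{|J|=r}\ \prod_{i\in J}h(u_i).$$

This is a tie-free scheme that first differs from $\pi_{\rm ind}$ at order $r$. Given $f$, let $\mu$ and $\nu$ be the images under $f$ of $du$ and $h(u)\,du$. Then

$$\operatorname{Div}(\pi)-\operatorname{Div}(\pi_{\rm ind})=\varepsilon I_r(y,\mu,\nu).\tag{6}$$

Every admissible pair arises in this way, since $\mu\pm\nu$ are the laws of $f$ on the two halves of $[0,1]$. Choosing $\varepsilon$ to be the sign of $I_r$ gives strict dominance. ∎

### A.2 Proof of the Classification

We need a version of the Bernstein–Widder theorem (Widder, 1941), which is classical for $r=2$. Ghasemi et al. (2014) treat higher even powers for exponentially bounded functionals. No such bound is available here, so we give a direct proof. Its first step, deducing analyticity from signs of derivatives, is in the tradition of Boas and Pólya (1942).

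**Lemma 15.** *Let $r\ge2$ be even, and let $F$ be a real distribution on $\Theta$ with $p(\partial)^rF\ge0$ for every real polynomial $p$. Then $F$ is a Laplace transform.*

*Proof.* Split any multi-index as $\alpha=\alpha_1+\dots+\alpha_r$, with $|\alpha_j|\le|\alpha|/r+1$. For $\omega\in\{-1,1\}^r$, put $G_\omega=(\sum_j\omega_j\partial^{\alpha_j})^rF$. Polarisation gives

$$\partial^\alpha F=\frac1{2^r\,r!}\sum_\omega\omega_1\cdots\omega_r\,G_\omega.\tag{7}$$

Each $G_\omega$ satisfies the hypothesis of the lemma, and in particular is non-negative. It is a signed sum of $r^r$ derivatives of $F$, of order at most $|\alpha|+r$.

*Step 1: $F$ is analytic.* Non-negative distributions are measures. By (7), all derivatives of $F$ are locally finite signed measures, so $F$ is smooth.

Take closed cubes $K\subset\operatorname{int}K'$ inside $\Theta$, centred at $0$. For each $N$ there is a smooth cutoff $0\le\chi_N\le1$, equal to $1$ on $K$ and supported in $K'$, with $|\partial^\beta\chi_N|\le(CN)^N$ for $|\beta|\le N$. It is obtained by convolving an indicator with $N$ bumps of width proportional to $1/N$ (Hörmander, 1990, Theorem 1.4.2). With $N=|\alpha|+r$, equation (7) and integration by parts give

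$$\int_K|\partial^\alpha F|\le\max_\omega\int\chi_NG_\omega\le r^r(CN)^N\int_{K'}|F|.$$

On a cube, $\sup_K|G|\le C'\sum_{\beta\in\{0,1\}^d}\int_K|\partial^\beta G|$ for every smooth $G$. Hence, for some constant $A$,

$$\sup_K|\partial^\alpha F|\le A^{|\alpha|+1}\,|\alpha|!\qquad\text{for all }\alpha.\tag{8}$$

So $F$ extends holomorphically to a complex neighbourhood of $0$.

*Step 2: positivity persists in imaginary directions.* Write $Q_t=[-t,t]^d$, and suppose $F$ extends holomorphically to a neighbourhood of $iQ_t$. Let $G$ be $F$ or any $G_\omega$. Let $\sigma$ be a finitely supported complex measure on $Q_{t/r}$ with $\sigma(\{-\xi\})=\overline{\sigma(\{\xi\})}$. We claim that

$$\int G(i\xi)\,\sigma^{*r}(d\xi)\ge0.\tag{9}$$

By Runge's theorem, there are real polynomials $P_n(z)=\sum_jc_{nj}z^j$ converging to $1/(1-z)$, locally uniformly on $\mathbb C\setminus[1,\infty)$. Put

$$E_n(z)=\sum_j\frac{c_{nj}z^j}{j!},\qquad p_n(s)=\int E_n(i\langle\xi,s\rangle)\,\sigma(d\xi).$$

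The symmetry of $\sigma$ makes $p_n$ a real polynomial, so $p_n(\partial)^rG(0)\ge0$.

For $\xi_1,\dots,\xi_r\in Q_{t/r}$, the function $g(w)=G(i\sum_jw_j\xi_j)$ is holomorphic near $[0,1]^r$. Let $\oint$ denote the normalised Cauchy integral in each $w_j$, over a contour closely surrounding $[0,1]$. On this contour $1/w_j\notin[1,\infty)$, so

$$\Big[\prod_jE_n(i\langle\xi_j,\partial\rangle)\Big]G(0)=\oint g(w)\prod_jP_n\Big(\frac1{w_j}\Big)\frac{dw_j}{w_j}\ \longrightarrow\ \oint g(w)\prod_j\frac{dw_j}{w_j-1}=G\Big(i\sum_j\xi_j\Big).$$

Summing against $\sigma^{\otimes r}$ proves (9).

Now take $\sigma=e^{i\theta}\delta_{\xi/r}+e^{-i\theta}\delta_{-\xi/r}$, with $\xi\in Q_t$. Then (9) is a non-negative trigonometric polynomial in $\theta$. Its constant coefficient is $\binom r{r/2}G(0)$ and its top coefficient is $G(i\xi)$. The first bounds the modulus of the second, so

$$|G(i\xi)|\le2^rG(0)\qquad(\xi\in Q_t).\tag{10}$$

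*Step 3: continuation.* Combining (7), (8) and (10) gives $|\partial^\alpha F(i\xi)|\le A_1^{|\alpha|+1}|\alpha|!$ for $\xi\in Q_t$, where $A_1$ *does not depend on $t$*. The Taylor series at each point of $iQ_t$ therefore converges on a polydisc of radius $\delta=1/(dA_1)$.

Each series has the same germ as $F$ at every point of $iQ_t$ in its polydisc, by the identity theorem. If two polydiscs meet, their intersection is convex and contains the midpoint of their centres, so the two series agree there. Thus $F$ extends to a neighbourhood of $iQ_{t+\delta/2}$.

Starting from $t=0$ and iterating, we obtain a smooth function $H(\xi)=F(i\xi)$ on all of $\mathbb R^d$. It is bounded by (10), and it satisfies (9) for every $t$.

*Step 4: the measure.* Let $\rho$ be the tempered distribution with $H(\xi)=\int e^{i\langle\xi,s\rangle}\rho(ds)$, in the sense of Fourier transforms. Take a smooth, compactly supported $\chi\ge0$ and a number $\kappa>0$. Then $b(s)=(\chi(s)+\kappa e^{-|s|^2})^{1/r}$ is a real Schwartz function. Hence $b(s)=\int e^{i\langle\xi,s\rangle}\gamma(\xi)\,d\xi$, for a Schwartz function $\gamma$ with $\gamma(-\xi)=\overline{\gamma(\xi)}$.

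Approximating $\gamma(\xi)\,d\xi$ by symmetric Riemann sums in (9) gives $\langle\rho,b^r\rangle=\int H\,\gamma^{*r}\ge0$. Letting $\kappa\to0$ shows that $\rho$ is a positive measure. It is finite because $H$ is bounded.

Its even moments are $\int s_j^{2n}\rho(ds)=\partial_j^{2n}F(0)$. By (8), its Laplace transform converges near $0$, and so equals $F$ there.

The same argument applies with any point of $\Theta$ as the origin. By uniqueness, the measure representing $F$ near a point is locally constant in that point. Since $\Theta$ is connected, one measure serves everywhere. ∎

**Lemma 16.** *Let $\psi$ be continuous on $\Theta$, let $W=\psi(\bar\eta)$, and let $2\le r\le m$. Then $I_r\equiv0$ if and only if $\psi$ is a polynomial of degree below $r$. For even $r$, the following are equivalent:*

*(i) $I_r\ge0$;*

*(ii) every $\partial_v^r\psi$ is a Laplace transform;*

*(iii) $\psi$ has the form (4), with $\varepsilon=1$.*

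*Proof.* Fix a direction $v$ and a real polynomial $p$. In the polynomial $\langle v,s\rangle p(s)$, substitute $(\delta_{te_j}-\delta_0)/t$ for $s_j$, using convolution as the product. This gives a measure $\sigma_t$ of mass zero, whose support shrinks to $0$ as $t\to0$.

Let $\nu$ be its image under $z\mapsto\eta+mz$. For $\eta$ in any compact subset of $\Theta$ and small $t$,

$$I_r(\delta_\eta,\nu)=\int\psi(\eta+z)\,\sigma_t^{*r}(dz).$$

As $t\to0$, this function of $\eta$ converges to $p(\partial)^r\partial_v^r\psi$ in the sense of distributions. So (i) implies (ii), by Lemma 15.

Likewise, if $I_r\equiv0$, then every $\partial_v^r\psi$ vanishes, and $\psi$ is a polynomial of degree below $r$. Conversely, for such a polynomial, each monomial of $\psi(\bar\eta)$ omits one of the $r$ variables integrated against $\nu$. Hence $I_r\equiv0$.

*(ii) implies (iii).* By polarisation, all derivatives of order $r$ are smooth, so $\psi$ is smooth. Let $\rho_v$ represent $\partial_v^r\psi$. Since $\partial_v^r$ and $\partial_w^r$ commute, uniqueness gives $\langle w,s\rangle^r\rho_v=\langle v,s\rangle^r\rho_w$. Summing over the basis vectors $w=e_j$ shows that, away from the origin,

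$$\rho_v=\langle v,s\rangle^r\Lambda,\qquad\text{where }\ \Lambda=\frac{\sum_j\rho_{e_j}}{\sum_js_j^r}.$$

The measures $\rho_{e_j}$ are finite, so $\int|s|^r\Lambda(ds)<\infty$. The atom at the origin,

$$r!\,P(v):=\rho_v(\{0\})=\partial_v^r\psi(0)-\int\langle v,s\rangle^r\Lambda(ds),$$

is a non-negative form of degree $r$. Taylor's formula for $t\mapsto\psi(t\eta)$, with integral remainder, and Tonelli's theorem now give (4).

*(iii) implies (i).* Write $\hat\mu(s)=\int e^{\langle\eta,s\rangle/m}\mu(d\eta)$, and similarly for $\nu$. Polynomials of degree below $r$ contribute nothing, so

$$I_r(\mu,\nu)=r!\,P\Big(\frac1m\int\eta\,\nu(d\eta)\Big)+\int\hat\nu(s)^r\,\hat\mu(s)^{m-r}\,\Lambda(ds)\ \ge\ 0.\qquad∎$$

**Proof of Theorem 6.** For odd $r$, replacing $\nu$ by $-\nu$ reverses the sign of $I_r$, so condition (c) of Theorem 5 fails. For even $r$, apply Lemma 16 to each $\varepsilon\psi_y$. ∎

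### A.3 Proof of Theorem 7

The set of attainable vectors $(a_1,\dots,a_N)$ is convex, since we can mix problems defined on disjoint inputs. Suppose it is not all of $\mathbb R^N$. Then it lies in a half-space $\langle c,a\rangle\le M$, with $c\ne0$.

Put $\tau=\sum_jc_j(\pi_j-\pi_0)$, which is non-zero by affine independence. Writing $\bar f=\frac1m\sum_if(u_i)$, we have

$$\int\psi_y(\bar f)\,d\tau\ge-M\qquad\text{for every learner }f.$$

Choose a line $z\mapsto\eta_0+zv$ on which $\psi_y$ is not affine. Its limiting slopes at $\pm\infty$ are finite and different. So $\psi_y(\eta_0+tzv)/t\to\alpha z+\beta|z|$ as $t\to\infty$, with $\beta>0$.

Take $f=\eta_0+tgv$ for a finitely valued real function $g$, divide by $t$, and let $t\to\infty$. The one-dimensional marginals of $\tau$ vanish, so the linear term drops out. We obtain $\int|\bar g|\,d\tau\ge0$ for every $g$.

By Lemma 14, the function $|z|$ has $\varepsilon I_r\ge0$ for some $r\ge2$. If $r$ is odd, then $I_r\equiv0$, and Lemma 16 makes $|z|$ a polynomial. If $r$ is even, Lemma 16 makes $|z|$ smooth. Both are false. ∎

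## Appendix B. Proofs for Section 5

**Proof of Proposition 8.** The claimed inequalities are linear in $\psi_y$, are equalities for affine functions, and survive pointwise limits. The form $P$ is a sum of squares, and

$$\langle\eta,s\rangle^2=\lim_{t\to0}\,2t^{-2}\big(e^{t\langle\eta,s\rangle}-1-t\langle\eta,s\rangle\big).$$

By (3), it therefore suffices to treat $\psi_y(\eta)=e^{\langle\eta,s\rangle}$.

In that case $W_y(\mu_1,\dots,\mu_m)=\prod_ia_i$, where $a_i=\hat\mu_i(s)$ is positive and linear in $\mu_i$. Convexity follows from that of $a\mapsto a^m$. Inequality (5) becomes

$$\prod_ia_i\le\Big(\frac1m\sum_ia_i\Big)^m\le\frac1m\sum_ia_i^m,$$

which is the AM–GM inequality followed by Jensen's inequality. ∎

**Proof of Theorem 9.** Suppose first that the loss is infinitely divisible. By (2) and (3), Proposition 8 applies. Its convexity statement is (P1), and (5) gives (P2) with the average.

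Taking $\mu_i$ to be the law of the learner on stratum $i$, the first inequality of (5) says that stratification dominates $\pi_{\rm ind}$. For a non-constant learner that is constant on each stratum, the stratified ensemble is deterministic, and the inequality is strict by Jensen. This gives (P3).

For the converses, note that the affine terms in (2) do not affect $I_2$. By Lemma 16, it suffices to show that each principle implies $I_2\ge0$. Fix an admissible pair $(\mu,\nu)$.

*From (P1).* Let $S$ choose between the laws $\mu+t\nu$ and $\mu-t\nu$ with equal probability. The risk with a shared draw, minus the risk with separate draws, is $\binom m2t^2I_2(\mu,\nu)+O(t^4)$. This must be non-negative as $t\to0$.

*From (P2).* Put $\mu_1=\mu+t\nu$, $\mu_2=\mu-t\nu$, and $\mu_i=\mu$ for $i>2$. Take $m$ equally likely inputs with the same label. Give learner $i$ the law $\mu_{i+j}$ at input $j$, with indices modulo $m$.

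Every homogeneous ensemble then has the same risk,

$$\frac1m\sum_iW(\mu_i,\dots,\mu_i)=W(\mu,\dots,\mu)+(m-1)t^2I_2(\mu,\nu)+O(t^4).$$

The mixed ensemble has risk $W(\mu,\dots,\mu)-t^2I_2(\mu,\nu)$. So (P2) gives $mt^2I_2(\mu,\nu)+O(t^4)\ge0$.

*From (P3).* Let $\pi$ be the dominating scheme. We first show that it is tie-free.

Fix $a\ne b$ in $\Theta$, and let $\zeta_1,\dots,\zeta_m$ be independent and uniform on $\{a,b\}$. Let the random learner $f_n$ take independent values with this law on the dyadic intervals of length $2^{-n}$. As $n\to\infty$, the mean of $\int\psi(\bar f_n)\,d\pi$ tends to $\mathbb E\,\psi(\sum_jw_j\zeta_j)$. Here $w$ is independent of $\zeta$, and lists the relative multiplicities of the distinct seeds, padded with zeros to length $m$. Under $\pi_{\rm ind}$ the limit is $\mathbb E\,\psi(\bar\zeta)$.

Averaging $\sum_jw_j\zeta_j$ over all permutations of $w$ gives $\bar\zeta$. If $w$ is not uniform, the permuted sums are not all equal on the event $\zeta=(b,a,\dots,a)$. Strict convexity then gives $\mathbb E[\psi(\sum_jw_j\zeta_j)\mid w]>\mathbb E\,\psi(\bar\zeta)$. If ties had positive probability, $\pi$ would therefore lose to $\pi_{\rm ind}$ on some realisation of $f_n$.

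So $\pi$ is tie-free, and Lemma 14 applies to $\tau=\pi_{\rm ind}-\pi$ with $r=2$. It gives $\varepsilon I_2\ge0$. Finally, $I_2(\delta_a,\delta_b-\delta_a)$ is a second difference of a strictly convex function, and is positive. Hence $\varepsilon=1$. ∎

**Proof of Theorem 11.** We use the following theorem of Cartier, Fell and Meyer (1964). Let $L$ and $L'$ be random elements of a metrisable compact convex subset of a locally convex space. Then $\mathbb E\,\Psi(L)\le\mathbb E\,\Psi(L')$ for every continuous convex $\Psi$ if and only if they can be coupled with $\mathbb E[L'\mid L]=L$. We apply it to the probability measures on $[0,1]$, with the weak topology.

For a learner with logits $f_1,\dots,f_k$, the ensemble loss on class $y$ is

$$\ln\sum_c\exp\Big(\int f_c\,dL\Big)-\int f_y\,dL.$$

This is convex in $L$, so the coupling implies dominance by Jensen's inequality.

Conversely, assume dominance. The linear term has the same mean under both schemes. Multiplying the logits by $t$, dividing the loss by $t$, and letting $t\to\infty$ gives

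$$\mathbb E\max_c\int f_c\,dL\ \le\ \mathbb E\max_c\int f_c\,dL'.$$

This holds for every $k$ and all finitely valued $f_c$, and hence for continuous $f_c$ by uniform approximation. By the Hahn–Banach and Dini theorems, every continuous convex $\Psi$ is a uniform limit of such finite maxima. The cited theorem supplies the coupling. ∎

**Proof of Corollary 12.** The open simplex is an open convex subset of a $(k-1)$-dimensional affine space, on which each probability $\eta_c$ is an affine function. For $\psi_y(\eta)=-\sum_cy_c\ln\eta_c$,

$$\partial_v^2\psi_y(\eta)=\sum_cy_cv_c^2\int_0^\infty s\,e^{-s\eta_c}\,ds,$$

which is a Laplace transform. By Lemma 16, Proposition 8 applies. The principles follow as in the first part of the proof of Theorem 9. For strictness, take a learner that is constant on each stratum and whose probability for the true class is not constant. ∎

**Proof of Corollary 13.** If $\psi$ has degree at most $r$, then $\psi(\bar\eta)$ is a sum of functions of at most $r$ members, and (2) gives the claim.

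Conversely, the scheme in (6) can be built at order $r+1$ for any loss. It gives every $r$ members the same joint law as $\pi_{\rm ind}$. If these laws determine diversity, then (6) gives $I_{r+1}\equiv0$. By Lemma 16, $\psi$ has degree at most $r$. A strictly convex quadratic $\psi$ corresponds to squared Mahalanobis loss. ∎
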